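# Using smooth margins to reduce the variance of nonparametric copula estimators

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* copula; flat-top kernel; rank estimator; second order minimax risk; van Trees inequality.

*MSC 2020:* Primary 62G05; secondary 62C20, 62H05.

*Abstract:* Smoothing the margins has been found not to reduce the variance of kernel copula estimators. We ask whether any estimator can profit from smooth margins. At an interior point where a bivariate copula is twice continuously differentiable, we add to the empirical copula the integrated differences between the empirical and smoothed margins, weighted by estimated curvatures of the copula. If the margins are sufficiently smooth and a curvature is nonzero, the variance falls by a term of order $b^3/n$ for suitable marginal bandwidths $b$. We then consider small neighbourhoods of a distribution whose copula has nonzero curvature at the point and a smooth positive density on the closed square. With $r\ge2$ derivatives for the copula and $m\ge1$ for the marginal densities, the largest guaranteed reduction in mean square error has order $n^{-1-1/(2r-1)}+n^{-1-3/(2m+1)}$. Rank estimators attain only the first term. For analytic margins the order is $n^{-1}(\log n)^{-3}$, and we find the exact constant as the neighbourhood shrinks.

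## 1. INTRODUCTION

A copula separates the dependence between two random variables from their individual behaviour. If $(X_1,X_2)$ has continuous marginal distribution functions $F_1$ and $F_2$, its copula $C$ is the distribution function of $(U,V)=(F_1(X_1),F_2(X_2))$. Increasing transformations of the variables change neither $C$ nor the ranks of a sample, which is the usual reason for estimating $C$ from ranks. The basic estimator of this kind is the empirical copula of Deheuvels (1979).

Chen & Huang (2007) studied an estimator that is not a function of the ranks. It smooths the margins with a bandwidth $b$, and then smooths the transformed sample with a bandwidth $h$. They found that the second stage lowers the variance by a term of order $h/n$, which yields a reduction of order $n^{-4/3}$ in mean square error (MSE). The first stage only adds a nonnegative term to their variance expansion, so they advised taking $b=o(h)$. Omelka, Gijbels & Veraverbeke (2009) confirmed this by simulation and returned to ranks.

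The Bernstein estimator (Janssen, Swanepoel & Veraverbeke 2012), the empirical beta copula (Segers, Sibuya & Tsukahara 2017) and the recent estimators of Kojadinovic & Martini (2026) also use only ranks. First order theory supports this practice. Ranks suffice for efficient estimation in Gaussian copula models (Segers, van den Akker & Werker 2014). Under positive dependence conditions, the empirical copula even beats the empirical distribution of the true $(U_i,V_i)$ (Genest & Segers 2010).

These findings leave open whether smoothness of the margins is useless, or has only been used in the wrong way. Invariance does not decide the matter, since a class of smooth margins is not preserved by increasing transformations.

We show that smooth margins are useful at interior points where the copula is curved in a coordinate direction. The smoothed margins should enter through an additive correction, which lowers the variance by a term of order $b^3/n$. Near a copula with a smooth positive density, we also determine the best that any estimator can do. For twice differentiable copulas, the margins contribute more than any rank estimator can, in order of magnitude, exactly when the marginal densities have more than four derivatives. To our knowledge, neither the correction nor these bounds on the contribution of the margins have appeared before.

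Several of our tools are borrowed. Second order gains from smoothing a univariate distribution function go back to Reiss (1981). The minimax formulation and its treatment by the van Trees inequality are due to Golubev & Levit (1996a, b), whose second paper concerns analytic distributions. Berg & Politis (2009) used flat-top kernels for distribution functions. Subtracting functions of the margins from an estimator is the method of Bickel, Ritov & Wellner (1991) for margins that are completely known.

The estimator is introduced in Section 2. Section 3 gives its bias and variance and the minimax results. Section 4 discusses the bandwidth. The proofs are in the appendix.

## 2. A CORRECTED ESTIMATOR

Let $(X_{i1},X_{i2})$, $i=1,\dots,n$, be independent copies of $(X_1,X_2)$, with marginal densities $f_l$ and empirical margins $F_{nl}$. The empirical copula is
$$\tilde C(s,t)=n^{-1}\sum_{i=1}^n I\{F_{n1}(X_{i1})\le s,\ F_{n2}(X_{i2})\le t\}.$$
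We estimate $C(u,v)$ at a fixed $(u,v)\in(0,1)^2$, and put $x_1=F_1^{-1}(u)$ and $x_2=F_2^{-1}(v)$. Subscripts $u$ and $v$ denote partial derivatives in the first and second arguments. Derivatives of $C$ are taken at $(u,v)$ unless stated otherwise. We write $\bar\phi=n^{-1}\sum_i\phi(U_i,V_i)$, and $O^*$ for a bound that holds up to a power of $\log n$.

To first order, $\tilde C(s,t)-C(s,t)$ equals $\bar\psi_{s,t}$, where
$$\psi_{s,t}=I(U\le s,V\le t)-C(s,t)-C_u(s,t)\{I(U\le s)-s\}-C_v(s,t)\{I(V\le t)-t\}.$$
Let $\psi=\psi_{u,v}$ and $\sigma^2=E\psi^2$. The part of $\psi$ that can be predicted from the first variable is
$$a_1(s)=E(\psi\mid U=s)=\{C_u(s,v)-C_u(u,v)\}\{I(s\le u)-C_v(u,v)\}+\text{constant}.\tag{1}$$
Define $a_2(t)=E(\psi\mid V=t)$ likewise.

Formula (1) motivates the estimator. The difference between an empirical and a smoothed margin would be the right correction for a jump of $a_1$ at $u$, but $a_1$ has no jump there. However, $a_1\{F_1(x)\}$ has a corner at $x_1$ of the form $-\kappa_1(x_1-x)_+$, and similarly for $a_2$, where
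$$\kappa_1=f_1(x_1)C_{uu},\qquad \kappa_2=f_2(x_2)C_{vv}.$$
The right correction for a corner is the integral of that difference.

Let $K$ be a kernel whose Fourier transform $\varphi$ is even and infinitely differentiable, with $0\le\varphi\le1$, $\varphi=1$ on $[-1,1]$ and $\varphi=0$ outside $[-\Omega,\Omega]$ for some $\Omega>1$. Put $K_b=b^{-1}K(\cdot/b)$, $G(x)=\int_{-\infty}^xK$ and $\hat F_l(x)=n^{-1}\sum_iG\{(x-X_{il})/b\}$. Define
$$Z_l(x)=\int_{-\infty}^x\{F_{nl}(z)-\hat F_l(z)\}\,dz=n^{-1}\sum_{i=1}^n bJ\Big(\frac{x-X_{il}}b\Big),$$
where $J(y)=\int_{-\infty}^y\{I(z\ge0)-G(z)\}dz$. The function $J$ is even and decreases faster than any power. Its Fourier transform is $-\{1-\varphi(\omega)\}/\omega^2$.

Let $\hat x_1=F_{n1}^{-1}(u)$, $w=1/\log n$ and
$$\hat\kappa_1=\hat F_1'(\hat x_1)\,w^{-2}\{\tilde C(u+w,v)-2\tilde C(u,v)+\tilde C(u-w,v)\},$$
and define $\hat x_2$ and $\hat\kappa_2$ symmetrically. For a rank estimator $T_n$ of $C(u,v)$, meaning any function of the pairs of ranks, the corrected estimator is
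$$T_n^+=T_n+\hat\kappa_1Z_1(\hat x_1)+\hat\kappa_2Z_2(\hat x_2).\tag{2}$$

## 3. MAIN RESULTS

The bias from smoothing the margins is measured by
$$\beta_n=\max_l\sup_x\{|EZ_l(x)|+b|EZ_l'(x)|\}.$$
We use the following conditions.

**B1:** $b\to0$, and $b\ge n^{-\lambda}$ for some $\lambda<1/6$ and all large $n$.

**B2:** For $l=1,2$, $f_l$ and $f_l'$ are bounded and $f_l(x_l)>0$. Moreover, $\beta_n^2=O(b^3/n)$.

**B3:** $C$ is twice continuously differentiable near $(u,v)$.

**B4:** $C$ has a positive, continuously differentiable density $c$ on $(0,1)^2$. The integral $\int(c_u^2/c)(s,t)\,dt$ is bounded for $s$ near $u$, and $\int(c_v^2/c)(s,t)\,ds$ is bounded for $t$ near $v$.

Section 4 shows that the requirements on $b$ and $\beta_n$ can be met when the marginal densities have three bounded derivatives. Conditions B3 and B4 allow unbounded copula densities. They hold for the normal, $T$ and Gumbel copulas, and for Clayton copulas with positive parameter.

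Define
$$\Gamma=f_1^3(x_1)C_{uu}^2+f_2^3(x_2)C_{vv}^2,\qquad d_K=\frac1{2\pi}\int\frac{1-\varphi^2(\omega)}{\omega^4}\,d\omega\ \ge\ \frac1{3\pi\Omega^3}.$$

**PROPOSITION 1.** *Assume B1–B3. Let $T_n$ be a rank estimator and $\xi_n=n\,\mathrm{Var}(T_n-\bar\psi)$. Suppose either that $\xi_n=o(b^3)$, or that B4 holds and $\xi_n=o(b)$. Then*
$$E(T_n^+)=E(T_n)+O(\beta_n)+O^*(n^{-1}),\tag{3}$$
$$\mathrm{Var}(T_n^+)=\mathrm{Var}(T_n)-d_K\Gamma\,b^3n^{-1}+o(b^3n^{-1}).\tag{4}$$

By Lemma 1 in the appendix, the empirical copula has $\xi_n=O^*(n^{-1/2})=o(b^3)$. Also $E(\psi_{s,t}-\psi)^2=O(|s-u|+|t-v|)$, so an average of $\tilde C$ with nonrandom weights over a window of width $h$ about $(u,v)$ has $\xi_n=O(h)+O^*(n^{-1/2})$.

Under B4, the proposition therefore covers the estimator of Chen & Huang (2007) with empirical margins and $h=O(n^{-1/3})$. It also covers Bernstein estimators of degree at least $n^{2/3}$, including the empirical beta copula, since their weights outside a window of width $O^*(n^{-1/3})$ total $O(n^{-1})$. The same correction lowers the variance of all these estimators by the same leading amount.

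We next ask how much can be gained by any method. The gain of an estimator $T$ at a distribution $P$ is
$$\Delta_n(T;P)=n^{-1}\sigma^2-E\{T-C(u,v)\}^2.$$
Under B3, Lemma 1 shows that this is the reduction in MSE relative to the empirical copula, up to $O^*(n^{-3/2})$.

For a $k$ times continuously differentiable function, let $\|\cdot\|_{(k)}$ be the largest supremum norm of its derivatives of orders $0,\dots,k$. For a function analytic in the strip $|\mathrm{Im}\,z|<\gamma$, let
$$\|f\|_{[\gamma]}^2=\sup_{|y|<\gamma}\int|f(x+iy)|^2dx.$$
Let $\|\cdot\|$ be either $\|\cdot\|_{(m)}$ for an integer $m\ge1$, or $\|\cdot\|_{[\gamma]}$. Fix a centre $(C_0,f_{01},f_{02})$ satisfying the following condition.

**B5:** $C_0$ has a strictly positive, infinitely differentiable density $c_0$ on $[0,1]^2$. The densities $f_{01}$ and $f_{02}$ have finite norm $\|\cdot\|$ and are positive at their $u$- and $v$-quantiles respectively.

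The requirement on $C_0$ is Condition A3 of Chen & Huang (2007) together with positivity. Let $\Gamma_0$ be the value of $\Gamma$ at the centre. For example, every Ali–Mikhail–Haq copula with parameter $0<|\theta|<1$ qualifies and gives $\Gamma_0>0$.

For an integer $r\ge2$, let $\mathcal P_\epsilon$ consist of the distributions with $\|C-C_0\|_{(r)}\le\epsilon$ and $\|f_l-f_{0l}\|\le\epsilon$ for $l=1,2$. The largest guaranteed gain is
$$\Delta_n^*=\sup_T\inf_{P\in\mathcal P_\epsilon}\Delta_n(T;P).$$
Let $\Delta_n^R$ be the same quantity with $T$ restricted to rank estimators.

**PROPOSITION 2.** *Assume B5 with $\|\cdot\|=\|\cdot\|_{(m)}$, and let $\epsilon>0$ be fixed and sufficiently small. Then $\Delta_n^R\asymp n^{-1-1/(2r-1)}$. If $\Gamma_0>0$, then*
$$\Delta_n^*\asymp n^{-1-1/(2r-1)}+n^{-1-3/(2m+1)}.\tag{5}$$
*In that case $\Delta_n^*/\Delta_n^R\to\infty$ if and only if $m>3r-2$, and for such $m$ the corrected empirical copula attains the order (5).*

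*If instead $C_0$ is the independence copula, then $\Delta_n^*\asymp n^{-1-1/(2r-1)}$, even when the margins are known.*

Take $r=2$ and $\Gamma_0>0$. For $m\le4$, no estimator can guarantee a gain of larger order than the $n^{-4/3}$ found by Chen & Huang (2007). For $m=5$, the optimal order is $n^{-14/11}$, which no rank estimator reaches.

For analytic margins the bounds agree in the constant as well. This case includes normal, logistic and Student densities, for suitable $\gamma$.

**PROPOSITION 3.** *Assume B5 with $\|\cdot\|=\|\cdot\|_{[\gamma]}$, and let $\Gamma_0>0$. For every $r\ge2$,*
$$\lim_{\epsilon\downarrow0}\liminf_{n\to\infty}n(\log n)^3\Delta_n^*=\lim_{\epsilon\downarrow0}\limsup_{n\to\infty}n(\log n)^3\Delta_n^*=\frac{8\gamma^3}{3\pi}\,\Gamma_0.\tag{6}$$
*The corrected empirical copula with $b=2\gamma/\log n$ attains at least the fraction $\Omega^{-3}$ of this constant. For small $\epsilon$, rank estimators still have $\Delta_n^R\asymp n^{-1-1/(2r-1)}$.*

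## 4. BANDWIDTH SELECTION

By (4), $b$ should be as large as the bias permits. We have
$$EZ_l(x)=b^2\!\int J(y)f_l(x-by)\,dy,\qquad EZ_l'(x)=b\!\int J'(y)f_l(x-by)\,dy.$$
All moments of $J$ and $J'$ vanish, including those of order zero, because their Fourier transforms vanish near the origin. Taylor's formula gives
$$\beta_n=O\big(b^{m+2}\max_l\|f_l\|_{(m)}\big).\tag{7}$$
For $m\ge3$, take $b=\zeta n^{-1/(2m+1)}$ with a constant $\zeta>0$. Then B1 holds and $\beta_n^2=O(\zeta^{2m+1}b^3/n)$.

If $f_l^*$ is the characteristic function of $f_l$, Fourier inversion gives
$$\beta_n\le\pi^{-1}b^2\max_l\int_{|\omega|>1/b}|f_l^*(\omega)|\,d\omega .$$
By the Paley–Wiener theorem, $\int e^{2\gamma|\omega|}|f_l^*|^2\le4\pi\|f_l\|_{[\gamma]}^2$. The Cauchy–Schwarz inequality then shows that $\|\cdot\|_{[\gamma]}$ dominates $\|\cdot\|_{(1)}$ up to a constant, and that
$$\beta_n=O\big(b^2e^{-\gamma/b}\max_l\|f_l\|_{[\gamma]}\big).\tag{8}$$
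Thus $b=2\gamma/\log n$ gives $\beta_n^2=o(b^3/n)$. For standard normal margins, so does $b=(\log n)^{-1/2}$.

As an illustration, let $T_n$ be the Chen–Huang estimator with empirical margins and $h\asymp n^{-1/3}$, whose bias is $O(n^{-2/3})$. Under B1–B4, the correction changes its MSE by
$$-\{d_K\Gamma+o(1)\}b^3n^{-1}+O(n^{-2/3}\beta_n+\beta_n^2).$$
This is eventually negative if $\Gamma>0$, $m\ge4$ and $\zeta$ is small. For the standard bivariate normal distribution with correlation $\rho\neq0$, the MSE at $u=v=1/2$ falls asymptotically by
$$\frac{2d_K\,\rho^2}{(1-\rho^2)\,n\,(2\pi\log n)^{3/2}}.$$

These choices of $b$ require knowledge of the smoothness of the margins. We have not studied data-driven choices or finite-sample performance. The minimax results are proved only for centres satisfying B5, which excludes unbounded copula densities.

## APPENDIX

Here $\|\cdot\|_2$ is the root mean square. "With high probability" means outside an event of probability $O(n^{-N})$ for every $N$.

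We begin with a lemma. Its first bound is a mean square form of the representation of Stute (1984). The second controls cross products more accurately than the Cauchy–Schwarz inequality does.

**LEMMA 1.** *Let $C$ have bounded continuous second derivatives on a neighbourhood of a closed rectangle in $(0,1)^2$, and put $R_n=\tilde C(s,t)-C(s,t)-\bar\psi_{s,t}$. Uniformly over $(s,t)$ in the rectangle and over $\phi$ with $|\phi|\le1$ and $E\phi(U,V)=0$,*
$$\|R_n\|_2=O^*(n^{-3/4}),\qquad E(R_n\bar\phi)=O^*(n^{-3/2}).$$
*The constants depend only on the rectangle, the neighbourhood and the bound on the second derivatives.*

*Proof of Lemma 1.* Let $H_n$ be the empirical distribution function of the $(U_i,V_i)$, $W=H_n-C$ and $\tau=n^{-1/2}\log n$. With high probability, $\sup|W|\le\tau$ and
$$|W(s,t)-W(s',t')|=O(n^{-3/4}\log^2n)\quad\text{whenever }|s-s'|,|t-t'|\le2\tau.$$
On a grid of mesh $1/n$, these bounds follow from Bernstein's inequality and a union bound, since the summands of the increments have variance $O(\tau)$. Monotonicity of $H_n$ and $C$ extends them off the grid at a cost $O(1/n)$.

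Let $k=\lfloor ns\rfloor$ and $k'=\lfloor nt\rfloor$, so that $\tilde C(s,t)=H_n(U_{(k)},V_{(k')})$. On the above event, $H_n(U_{(k)},1)=k/n$ gives first $|U_{(k)}-s|\le2\tau$ and then
$$U_{(k)}-s=-W(s,1)+O^*(n^{-3/4}).$$
The same argument applies to $V_{(k')}$. Moreover,
$$\tilde C(s,t)=C(U_{(k)},V_{(k')})+W(s,t)+O^*(n^{-3/4}).$$
Expanding $C$ with remainder $O(\tau^2)$ gives $R_n=O^*(n^{-3/4})$ on this event. Since $R_n$ is bounded, the first assertion follows.

For the second, consider the first $n-1$ observations, with their own ranks and order statistics $U'_{(k)}$ and $V'_{(k')}$. Let $Q$ count those whose ranks $(p,q)$ satisfy $p\le k$ and $q\le k'$. Among these, let $N_1$, $N_2$ and $N_{12}$ count those with $p=k$, with $q=k'$, and with both. Put $I_1=I(U_n<U'_{(k)})$ and $I_2=I(V_n<V'_{(k')})$. Inserting the last observation gives
$$n\tilde C(s,t)=Q+I_1I_2(1+N_{12})-I_1N_1-I_2N_2.$$
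We may replace $I_1$ and $I_2$ by $I(U_n\le s)$ and $I(V_n\le t)$, with mean absolute error $O(\tau)$.

Given $U'_{(k)}$, the $V$-value paired with it has distribution function $C_u(U'_{(k)},\cdot)$. With high probability, $N_1$ lies between the indicators that this value is at most $t-2\tau$ and at most $t+2\tau$, and $N_{12}$ is at most their difference. Hence $EN_1=C_u(s,t)+O(\tau)$ and $EN_{12}=O(\tau)$. Likewise $EN_2=C_v(s,t)+O(\tau)$.

The four counts are independent of $(U_n,V_n)$. By exchangeability,
$$nE\{\tilde C(s,t)\bar\phi\}=E\{n\tilde C(s,t)\phi(U_n,V_n)\}=E(\psi_{s,t}\phi)+O(\tau).$$
Since $nE(\bar\psi_{s,t}\bar\phi)=E(\psi_{s,t}\phi)$, the lemma is proved. ∎

*Proof of Proposition 1.* Put $j_l(s)=bJ[\{x_l-F_l^{-1}(s)\}/b]$. Regard $j_1$ as a function of $U$ and $j_2$ as a function of $V$, so that $Z_l(x_l)=\bar j_l$. Conditions B1 and B2 give $Ej_l=O(\beta_n)=O(b^4)$. A change of variable gives
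$$Ej_l^2=b^3f_l(x_l)\int J^2+O(b^4),\qquad E|j_1(U)j_2(V)|=O(b^4).\tag{9}$$
The second bound uses the rapid decay of $J$ and the boundedness of the copula density near $(u,v)$.

*Step 1: removing the estimated quantities.* Let
$$\kappa_{1n}=(f_1*K_b)(x_1)\,w^{-2}\{C(u+w,v)-2C(u,v)+C(u-w,v)\},$$
and define $\kappa_{2n}$ symmetrically. Then $\kappa_{ln}\to\kappa_l$.

With high probability, $\sup|F_{nl}-F_l|$, $\sup|\tilde C-C|$ and $|\hat x_l-x_l|$ are all $O^*(n^{-1/2})$. Since $\hat F_l=F_{nl}*K_b$, on that event
$$\sup|Z_l'|=O^*(n^{-1/2})+O(\beta_n/b)=O^*(n^{-1/2}),\qquad \hat\kappa_l-\kappa_{ln}=O^*(n^{-1/2}b^{-1}).$$
Off that event these quantities, and $Z_l$, are bounded by a power of $n$. Now
$$\hat\kappa_lZ_l(\hat x_l)-\kappa_{ln}\bar j_l=\hat\kappa_l\{Z_l(\hat x_l)-Z_l(x_l)\}+(\hat\kappa_l-\kappa_{ln})\bar j_l,$$
and $\|\bar j_l\|_2=O(b^{3/2}n^{-1/2})$ by (9) and B2. With $j=\kappa_{1n}j_1+\kappa_{2n}j_2$, we obtain
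$$\|T_n^+-T_n-\bar j\|_2=O^*(n^{-1}).$$
This proves (3). Since $\mathrm{Var}(T_n+\bar j)=O(n^{-1})$, it also gives
$$\mathrm{Var}(T_n^+)=\mathrm{Var}(T_n)+n^{-1}\{2E(\psi j)+\mathrm{Var}(j)\}+2\,\mathrm{Cov}(T_n-\bar\psi,\bar j)+O^*(n^{-3/2}).\tag{10}$$
The last term is $o(b^3/n)$ by B1.

*Step 2: the leading term.* We have
$$E(\psi j_1)=b^2\int J(y)\,a_1\{F_1(x_1-by)\}f_1(x_1-by)\,dy.$$
The constant in (1) contributes $O(\beta_n)$. For the rest of (1), the range $|y|>b^{-1/2}$ contributes $O(b^4)$. On the remaining range,
$$C_u\{F_1(x_1-by),v\}-C_u(u,v)=-by\{\kappa_1+o(1)\},$$
and the indicator in (1) is $I(y\ge0)$. As $\int yJ(y)dy=0$, this and the symmetric calculation give
$$E(\psi j_l)=-b^3\kappa_lf_l(x_l)\int_0^\infty yJ(y)\,dy+o(b^3).$$

The function $x\mapsto\int_x^\infty(y-x)J(y)dy$ decreases rapidly at both ends and has second derivative $J$. Its Fourier transform is therefore $(1-\varphi)/\omega^4$. Inversion at $x=0$ and Parseval's identity give
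$$\int_0^\infty yJ(y)\,dy=\frac1{2\pi}\int\frac{1-\varphi}{\omega^4},\qquad \int J^2=\frac1{2\pi}\int\frac{(1-\varphi)^2}{\omega^4}\le\frac1{3\pi}.\tag{11}$$
Thus $2\int_0^\infty yJ-\int J^2=d_K$. Since $\sum_l\kappa_l^2f_l(x_l)=\Gamma$, (9) yields
$$2E(\psi j)+\mathrm{Var}(j)=-d_K\Gamma b^3+o(b^3).$$

*Step 3: the covariance in (10).* By (9), this is $O(\xi_n^{1/2}b^{3/2}/n)$, which suffices if $\xi_n=o(b^3)$. Under B4 we gain a factor $b$ from the classical orthogonality of rank statistics to marginal scores (see Hallin & Werker 2003). It is enough to treat $j_1$.

Since $|F_1^{-1}(s)-x_1|\ge|s-u|/\sup f_1$, we have $j_1(s)=O\{b(1+|s-u|/b)^{-N}\}$ for every $N$. Fix a small interval $\mathcal I$ centred at $u$. Then $j_1=O(b^4)$ outside $\mathcal I$, and the average $j_{\mathcal I}$ of $j_1$ over $\mathcal I$ is $O(b^4)$. Put
$$A(s)=\int_{[0,s]\cap\mathcal I}(j_1-j_{\mathcal I}).$$
This function vanishes outside $\mathcal I$, and $A'-j_1=O(b^4)$. Integrating from the nearer end of $\mathcal I$ gives $A(s)=O\{b^2(1+|s-u|/b)^{-1}+b^4\}$. Hence $\int A^2=O(b^5)$.

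For small $\theta$, the map $s\mapsto s+\theta A(s)$ is an increasing bijection of $[0,1]$. Apply its inverse to every $U_i$. The transformed pairs have density $\{1+\theta A'(s)\}\,c\{s+\theta A(s),t\}$. By B4, $c_u$ is integrable on $\mathcal I\times(0,1)$, so this density is differentiable in $L_1$ at $\theta=0$. Its score is $S=A'+Ac_u/c$, and B4 gives $\|S-j_1\|_2=O(b^{5/2})$.

The transformation preserves ranks, so it does not change $ET_n$. It changes $E\bar\psi$ by
$$C\{u+\theta A(u),v\}-C(u,v)-\theta A(u)C_u=O(\theta^2).$$
Both statistics are bounded for fixed $n$. Differentiating at $\theta=0$ therefore gives $\mathrm{Cov}(T_n-\bar\psi,\bar S)=0$. Consequently,
$$\mathrm{Cov}(T_n-\bar\psi,\bar j_1)=\mathrm{Cov}(T_n-\bar\psi,\bar j_1-\bar S)=O(\xi_n^{1/2}b^{5/2}/n),$$
which is $o(b^3/n)$ if $\xi_n=o(b)$. This proves (4). ∎

The next lemma limits the gain of every estimator. It is a form of the van Trees inequality (Gill & Levit 1995), applied to a family in which the copula and the margins move on different scales. Let $\alpha_l=a_l\circ F_{0l}$, with $a_l$ computed at the centre.

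**LEMMA 2.** *Assume B5 and let $0<\delta\le h\to0$. Let $g_1,g_2$ be uniformly bounded functions with $\int g_lf_{0l}=0$. Put*
$$e_l=\alpha_l-g_l,\qquad \mathcal E^2=\sum_l\int e_l^2f_{0l},\qquad \mu=\sum_l\int|e_l|f_{0l}.$$
*There is a function $D$ with $\|D\|_{(r)}=O(h^{1-r})$ such that, for small $h$ and $|\theta|\le\delta$, $C_\theta=C_0+\theta D$ is a copula and $f_{l\theta}=f_{0l}(1+\theta g_l)$ is a density. For the resulting distributions $P_\theta$, uniformly over all estimators $T$,*
$$\inf_{|\theta|\le\delta}n\Delta_n(T;P_\theta)\le\{\mathcal E+O(h^{1/2}+\mu)\}^2+\frac{\pi^2}{n\delta^2}.\tag{12}$$

*Proof of Lemma 2.* Write $\psi^\theta$ for the function $\psi$ belonging to $C_\theta$. Let $\Lambda$ be a smooth function equal to $1$ on $(-\infty,-1]$ and to $0$ on $[1,\infty)$. In $\psi^0$, replace $I(U\le u)$ and $I(V\le v)$, and their product, using $\Lambda\{(U-u)/h\}$ and $\Lambda\{(V-v)/h\}$. Recentre under $C_0$ and call the result $\phi$. Then $\iint(\phi-\psi^0)^2=O(h)$.

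The conditional mean of $\phi$ given $U=s$ is
$$a_{1h}(s)=\{M(s)-C_{0u}(u,v)\}[\Lambda\{(s-u)/h\}-C_{0v}(u,v)]+\text{constant},$$
where $M(s)=\int\Lambda\{(t-v)/h\}c_0(s,t)dt=C_{0u}(s,v)+O(h)$. The first factor is $O(h)$ for $|s-u|\le h$. Since $a_{1h}$ and $a_1$ both have mean zero, comparison with (1) gives $\sup|a_{1h}-a_1|=O(h)$. The same holds for $a_{2h}$. Also, each $a_l$ is Lipschitz.

Let $A_l(s)=\int_0^sa_{lh}$ and
$$D(s,t)=\int_0^s\!\!\int_0^t\phi c_0-A_1(s)C_{0u}(s,t)-A_2(t)C_{0v}(s,t).$$
As $A_l(0)=A_l(1)=0$, $D$ vanishes on the boundary of the square. Its derivatives of order $k\ge1$ are $O(h^{1-k})$. Its mixed derivative
$$\dot c=(\phi-a_{1h}-a_{2h})c_0-A_1c_{0u}-A_2c_{0v}\tag{13}$$
is uniformly bounded. Thus $C_\theta$ is a copula whose density $c_\theta=c_0+\theta\dot c$ is bounded away from zero and infinity. The gradient of $\dot c$ is $O(1/h)$ on two strips of width $2h$ and is bounded elsewhere, so $\iint|\nabla\dot c|^2=O(1/h)$.

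Let $B_l(x)=\int_{-\infty}^xg_lf_{0l}$, so that $F_{l\theta}=F_{0l}+\theta B_l$. With $U=F_{1\theta}(X_1)$ and $V=F_{2\theta}(X_2)$, the score of $P_\theta$ is
$$S_\theta=\frac{\dot c+B_1(X_1)c_{\theta u}+B_2(X_2)c_{\theta v}}{c_\theta}(U,V)+\sum_l\frac{g_l(X_l)}{1+\theta g_l(X_l)}.$$
Since $\delta\le h$,
$$a_{1h}(U)-g_1(X_1)=e_1(X_1)+O(h),\qquad A_1(U)-B_1(X_1)=O(h+\mu),$$
and similarly in the second coordinate. Solving (13) for $\phi$ and subtracting gives
$$\phi(U,V)-S_\theta=e_1(X_1)+e_2(X_2)+O\{h+\mu+h|\nabla\dot c(U,V)|\}.$$

The density of $P_\theta$ is $O(f_{01}f_{02})$, so $E_\theta(e_1+e_2)^2=\mathcal E^2+O(h+\mu^2)$. Also $\psi^\theta-\psi^0=O(h)$, because $D$ has bounded first derivatives. Therefore, uniformly in $\theta$,
$$\{E_\theta(\psi^\theta-S_\theta)^2\}^{1/2}\le\mathcal E+O(h^{1/2}+\mu).\tag{14}$$

Differentiate $C_\theta\{F_{1\theta}(y_1),F_{2\theta}(y_2)\}$ and $F_{l\theta}(y_l)$ in $\theta$, and then set $y_1,y_2$ equal to the $u$- and $v$-quantiles under $P_\theta$. This gives
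$$E_\theta\{I(U\le u,V\le v)S_\theta\}=D(u,v)+C_{\theta u}B_1(y_1)+C_{\theta v}B_2(y_2)$$
and $E_\theta\{I(X_l\le y_l)S_\theta\}=B_l(y_l)$. Hence $E_\theta(\psi^\theta S_\theta)=D(u,v)$.

Now give $\theta$ the density $q(\theta)=\delta^{-1}\cos^2\{\pi\theta/(2\delta)\}$ on $[-\delta,\delta]$, and put
$$Y=n^{-1}\Big\{\sum_iS_\theta(X_{i1},X_{i2})+q'(\theta)/q(\theta)\Big\}.$$
We may assume $0\le T\le1$. Under the joint law of $\theta$ and the sample, integration by parts and $E_\theta S_\theta=0$ give
$$E[\{T-C_\theta(u,v)\}Y]=D(u,v)/n,\qquad EY^2=ES_\theta^2/n+\pi^2/(n\delta)^2.$$
Apply $z^2\ge2zY-Y^2$ with $z=T-C_\theta(u,v)$. We obtain
$$\int n\Delta_n(T;P_\theta)\,q(\theta)\,d\theta\le\int E_\theta(\psi^\theta-S_\theta)^2q(\theta)\,d\theta+\frac{\pi^2}{n\delta^2}.$$
Together with (14), this proves (12). ∎

*Proof of Propositions 2 and 3.* We first show that the stated gains are attained, and then that they cannot be exceeded.

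*Step 1: the corrected empirical copula.* On $\mathcal P_\epsilon$ we have $\sup|f_l-f_{0l}|=O(\epsilon)$. By dominated convergence,
$$\int|f_l-f_{0l}|=2\int(f_{0l}-f_l)_+\to0$$
uniformly as $\epsilon\to0$. Hence $x_l$, $f_l(x_l)$ and $\Gamma$ tend uniformly to their values at the centre. For small $\epsilon$, $f_l$ is bounded away from zero on a fixed interval about $x_l$.

For $T_n=\tilde C(u,v)$, the proof of Proposition 1 does not use B4. Its bounds are uniform on $\mathcal P_\epsilon$, except where continuity of $C_{uu}$ and $C_{vv}$ is used. On shrinking neighbourhoods of $(u,v)$, these functions oscillate by at most $2\epsilon+o(1)$, uniformly on $\mathcal P_\epsilon$.

By Lemma 1, $\tilde C(u,v)$ has bias $O^*(n^{-3/4})$ and variance $\sigma^2/n+O^*(n^{-3/2})$. For the bandwidths following (7) and (8), we thus have
$$\inf_{\mathcal P_\epsilon}\Delta_n(T_n^+;P)\ge\{d_K\Gamma_0-\eta(\epsilon)-o(1)\}\,b^3n^{-1}-O\big(\sup_{\mathcal P_\epsilon}\beta_n^2\big),$$
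where $\eta(\epsilon)\to0$ as $\epsilon\to0$.

Suppose $\Gamma_0>0$. For $m\ge3$ and small $\zeta$ and $\epsilon$, (7) gives a positive gain of order $n^{-1-3/(2m+1)}$. In the analytic case, (8) gives the constant $8\gamma^3d_K\Gamma_0\ge8\gamma^3\Gamma_0/(3\pi\Omega^3)$ as $n\to\infty$ and then $\epsilon\to0$.

*Step 2: a rank estimator.* Let $\nu$ be the signed measure with density $K_h(u-s)$ on a fixed closed interval in $(0,1)$ centred at $u$, plus an atom at $u$ that makes the total mass one. Put
$$T_n=\int\tilde C(s,v)\,d\nu(s),\qquad \phi=\int\psi_{s,v}\,d\nu(s).$$
All moments of $K$ of positive order vanish, so $\int C(s,v)d\nu(s)=C(u,v)+O(h^r)$. By both parts of Lemma 1, the MSE of $T_n$ is
$$n^{-1}E\phi^2+O(h^{2r})+O^*(n^{-3/2})$$
uniformly on $\mathcal P_\epsilon$. Further,
$$E\phi^2=\int E\psi_{s,v}^2\,d\nu(s)-\tfrac12\iint E(\psi_{s',v}-\psi_{s,v})^2\,d\nu(s)\,d\nu(s').$$

The quantity $E\psi_{s,v}^2$ is a polynomial in $s$ and the values of $C$, $C_u$ and $C_v$ at $(s,v)$. Its derivative in $s$ differs from that at $u$ by $O(\epsilon+|s-u|)$. The first integral is therefore $\sigma^2+O(\epsilon h+h^2)$.

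For $s<s'$, write $z=|s-u|+|s'-u|$. Then
$$\psi_{s',v}-\psi_{s,v}=I(s<U\le s')\{I(V\le v)-C_u\}+O(z),$$
whose second moment is $(s'-s)C_u(1-C_u)+O(z^2)$. It follows that
$$\Delta_n(T_n;P)=hn^{-1}\{b_KC_u(1-C_u)+O(\epsilon+h)\}+O(h^{2r})+O^*(n^{-3/2}),$$
where
$$b_K=\tfrac12\iint|y-y'|K(y)K(y')\,dy\,dy'=\frac1{2\pi}\int\frac{1-\varphi^2}{\omega^2}>0.$$
This is the second stage reduction of Chen & Huang (2007), in one coordinate and with uniform errors. By B5, $0<C_{0u}<1$. For small $\epsilon$ and $\zeta$, the choice $h=\zeta n^{-1/(2r-1)}$ gives a positive gain of order $n^{-1-1/(2r-1)}$.

The second term in (5) exceeds the first only if $m>3r-2\ge4$, and then Step 1 applies. This establishes all the lower bounds on the gains.

*Step 3: limits for rank estimators and at independence.* Apply Lemma 2 with $g_l=\alpha_l$, so that $\mathcal E=\mu=0$. Take $h=n^{-1/(2r-1)}$ and $\delta=\zeta h^{r-1}$. For small $\zeta$ we have $\delta\le h$ and $\|C_\theta-C_0\|_{(r)}\le\epsilon$. The right side of (12) is $O(h)$.

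The margins of $P_\theta$ may leave the class. However, the gain of a rank estimator depends only on the copula, so $\Delta_n^R=O(h/n)$ for either norm.

If $C_0$ is the independence copula, then $\alpha_l=0$ by (1), and the margins do not move. The bound then holds for all estimators, even with known margins.

*Step 4: limits for all estimators.* Take
$$g_l=\alpha_l*K_b-\int(\alpha_l*K_b)f_{0l},$$
and evaluate $x_l$ and $\kappa_l$ at the centre. By (1) and B5, $\alpha_l$ is bounded and Lipschitz. Its second distributional derivative is a bounded function plus a mass $-\kappa_l$ at $x_l$.

The second derivative of $bJ(\cdot/b)$ is a unit mass at zero minus $K_b$. Hence $\alpha_l-\alpha_l*K_b=\alpha_l''*\{bJ(\cdot/b)\}$. Using also $\int\alpha_lf_{0l}=0$, we get
$$e_l(x)=-\kappa_l\,bJ\{(x-x_l)/b\}+O(b^2)$$
uniformly in $x$. Thus $\mu=O(b^2)$ and, by (11),
$$\mathcal E^2\le\frac{\Gamma_0b^3}{3\pi}+O(b^4).\tag{15}$$

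For Proposition 2, $g_l^{(k)}=\alpha_l'*K_b^{(k-1)}=O(b^{1-k})$ for $k\ge1$. Hence $\|f_{l\theta}-f_{0l}\|_{(m)}=O(\delta b^{1-m})$. Choose
$$h=b^3=\max\{n^{-1/(2r-1)},\,n^{-3/(2m+1)}\},\qquad\delta=\zeta(nh)^{-1/2}.$$
Then $\delta h^{1-r}\le\zeta$ and $\delta b^{1-m}\le\zeta$. For small $\zeta$, therefore, $\delta\le h$ and $P_\theta\in\mathcal P_\epsilon$. By (12) and (15), $\Delta_n^*=O(h/n)$. This proves (5), and comparing the two exponents gives the threshold $m>3r-2$.

For Proposition 3, $g_l$ is bounded and has spectrum in $[-\Omega/b,\Omega/b]$. Bernstein's inequality for such functions states that $\sup|g_l^{(k)}|\le(\Omega/b)^k\sup|g_l|$. Summing the Taylor series gives $|g_l(x+iy)|\le e^{\Omega|y|/b}\sup|g_l|$, so
$$\|f_{l\theta}-f_{0l}\|_{[\gamma]}=O(\delta e^{\Omega\gamma/b}).$$
Choose
$$b=\frac{2\gamma\Omega^2}{\log n},\qquad h=(\log n)^{-4},\qquad\delta=n^{-1/2}(\log n)^2.$$
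Then $\delta e^{\Omega\gamma/b}=\delta n^{1/(2\Omega)}\to0$ and $\delta h^{1-r}\to0$. For every $\epsilon>0$, we therefore have $P_\theta\in\mathcal P_\epsilon$ when $n$ is large. Both $h$ and $1/(n\delta^2)$ are $o(b^3)$, so (12) and (15) give
$$\limsup_{n\to\infty}n(\log n)^3\Delta_n^*\le\frac{8\gamma^3\Omega^6\,\Gamma_0}{3\pi}.$$
Letting $\Omega\downarrow1$ here and in Step 1 proves (6). ∎
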